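# Limits of Problem-Dependent Regret Bounds in Reinforcement Learning without Domain Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

The EULER algorithm of Zanette and Brunskill (2019) has small regret when the environmental norm, the range of the optimal value over successor states, or the maximum return is small. It needs to know none of them. We study how far its dominant term can be lowered.

If the three quantities are at most $Q$, $\Phi$ and $G$, we show that the minimax dominant term is $\sqrt{SAK\min\{HQ,\,H\Phi^2,\,G^2,\,S\Phi G\}}$ up to logarithms. The last entry is new, and no further entry can be added.

We then ask whether a finer bound could match the minimax regret of each individual transition model. For horizon-three MDPs with rational transition probabilities of bounded denominator, this is statistically possible without domain knowledge. However, unless NP ⊆ BPP, every polynomial-time algorithm misses this target by a factor polynomial in the number of states, even when given the transition model.

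## 1 Introduction

Minimax regret describes the hardest environment of a given size and says little about the others. Zanette and Brunskill (2019) proposed a more ambitious goal: one algorithm that, without being told what kind of environment it faces, does as well as algorithms built for that kind of environment. Their algorithm EULER costs as much per episode as value iteration. Its dominant regret term adapts to three properties of the MDP: the environmental norm (Maillard et al., 2014), the range of the optimal value over successor states, and the maximum return.

Later work reduced the lower order terms and established optimal bounds in terms of the total variance of an episode (Zhou et al., 2023; Zhang et al., 2024). Two questions about the dominant term remain. Do the known bounds extract everything that these three properties imply? And if more properties are allowed, can an efficient algorithm reach the correct rate for every transition model?

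Both answers are negative. This paper

- determines the minimax dominant term for every combination of the three properties, and finds exactly one term missing from the known bounds;
- shows that the successor-range bound $\Phi\sqrt{SAT}$, for $\Phi\ge1$, is tight precisely when $\Phi\lesssim\min\{S,\sqrt H\}$;
- proves that attaining the minimax regret of a given transition model within a factor $S^{1/50}$ is NP-hard under randomized reductions, whatever polynomial lower order term is allowed;
- proves that approximating this regret within $S^{1/25}$ is hard in the same sense, which limits every efficiently computable replacement for the environmental norm.

Section 2 fixes notation, Section 3 states the results and sketches the analysis, and Section 4 draws consequences. Section 5 discusses earlier work. Complete proofs are in the appendices.

## 2 Preliminaries and Definitions

We consider stationary episodic MDPs with $S$ states, $A$ actions, horizon $H$, transition model $p$ and rewards $R(s,a)\in[0,1]$. The optimal value at step $t$ is $V_t^*$, with $V^*_{H+1}=0$. The agent plays policies $\pi_1,\dots,\pi_K$ from initial states $s_{1k}$. We set $T=KH$ and
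$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^*(s_{1k})-V_1^{\pi_k}(s_{1k})\big).$$
The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, $\tilde O$ also hides logarithms, and $\|\cdot\|$ is the Euclidean norm.

**Definition 1 (Problem Dependent Quantities).** Let $\sigma_t^2(s,a)=\operatorname{Var}_{s'\sim p(\cdot\mid s,a)}V^*_{t+1}(s')$.

- The *environmental norm* is $\mathbb Q^*=\max_{s,a,t}\big(\operatorname{Var}R(s,a)+\sigma_t^2(s,a)\big)$.
- The *successor range* $\Phi_{succ}$ is the largest range of $V^*_{t+1}$ on the support of $p(\cdot\mid s,a)$, over all $s,a,t$.
- The *maximum return* $\mathcal G$ is the least almost sure bound on the return, over all policies and initial states.

We use the following result of Zanette and Brunskill (2019, Theorem 1 and the main theorem of the appendix). With probability at least $1-\delta$, EULER satisfies
$$\mathrm{Regret}(K)=\tilde O\big(\sqrt{WSAK}+\mathcal L\big),\qquad \mathcal L=S^{3/2}AH^2(\sqrt S+\sqrt H).\tag{1}$$
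Here $W$ may be $\mathcal G^2$, or any upper bound, valid for all policies and initial states, on the total variance
$$\mathbb E^\pi\sum_{t=1}^H\big(\operatorname{Var}R(s_t,a_t)+\sigma_t^2(s_t,a_t)\big).\tag{2}$$

**Definition 2 (Three-Step Models).** In a three-step model $p$, every episode moves from a fixed root to a middle state and then to a terminal state. Terminal state $y$ pays a Bernoulli reward with mean $\mu_y$ and leads to an absorbing sink. There are no other rewards, so $H=3$ and $\mathcal G\le1$. The model is *regular* if every transition probability is a fraction with denominator at most $S$. Its minimax regret is
$$\mathfrak R_K(p)=\inf_{\text{algorithms}}\ \sup_\mu\ \mathbb E\,\mathrm{Regret}(K).$$

Thus $\mathfrak R_K(p)$ is the guarantee of the best algorithm designed for $p$. An algorithm is *efficient* if it runs in randomized time polynomial in $S,A,K$. A term is *transient* if it is at most $(SA)^cK^{1/2-1/c}$ for some constant $c$. At $H=3$ this covers the lower order term of (1), including its logarithms.

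## 3 Main Results

Let $\mathcal M(Q,\Phi,G)$ consist of the MDPs with $\mathbb Q^*\le Q$, $\Phi_{succ}\le\Phi$ and $\mathcal G\le G$ in which each $R(s,a)$ has range at most $\Phi$. The last condition is automatic if $\Phi\ge1$ or if rewards are deterministic.

**Theorem 1 (Minimax Dominant Term).** *Let $S\ge4$, $A,H\ge2$, $Q,\Phi>0$ and $0<G\le H$. Set*
$$\mathbb V=\min\{HQ,\ H\Phi^2,\ G^2,\ S\Phi G\}.$$

*(a) On every MDP in $\mathcal M(Q,\Phi,G)$, EULER has regret $\tilde O(\sqrt{\mathbb VSAK}+\mathcal L)$ with probability at least $1-\delta$.*

*(b) If $K\ge25SAH^2$, every algorithm has expected regret $\gtrsim\sqrt{\mathbb VSAK}$ on some MDP in $\mathcal M(Q,\Phi,G)$ with i.i.d. initial states. This holds even if the algorithm knows $Q,\Phi,G$ and the rewards.*

Any further polynomial improvement of the dominant term must therefore use other properties of the MDP. The natural end point is to use the entire transition model. For regular three-step models, nothing statistical prevents this.

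**Proposition 1 (No Statistical Obstruction).** *There is an algorithm, not given $p$, whose expected regret is at most $\mathfrak R_K(p)+O(S^5A^2\log(SAK))$ for every regular three-step model $p$ and every $\mu$.*

The obstruction is computational.

**Theorem 2 (Lower Bound for Efficient Algorithms).** *Suppose that an efficient algorithm, which may be given $p$, satisfies*
$$\mathbb E\,\mathrm{Regret}(K)\le S^{1/50}\,\mathfrak R_K(p)+\text{transient}$$
*for all regular three-step models $p$, all $\mu$ and all $K$. Then* NP ⊆ BPP.

**Theorem 3 (No Tractable Measure of Hardness).** *Suppose that a polynomial-time computable function $C(p)$ satisfies*
$$\mathfrak R_K(p)-\text{transient}\le C(p)\sqrt K\le S^{1/25}\,\mathfrak R_K(p)+\text{transient}$$
*for all regular three-step models $p$ and all $K$. Then* NP ⊆ BPP.

### 3.1 Sketch of the Theoretical Analysis

**Few states carry little variance.** Along a trajectory, the random part of each increment of $V_t^*(s_t)$ is at most $\Phi$. The process always equals one of the $S$ numbers $V_t^*(y)$, and each of these decreases by at most $G$ over the episode. A convex potential centred at these numbers bounds the total variance by $O(S\Phi G)$. A lazy random walk on a ring with a sinusoidal reward attains the minimum of all four bounds.

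**Valuing a block can be cheaper than solving it.** For Theorem 2, the root offers a choice among $q$ blocks. After $n$ episodes in a block, the agent can find a policy within about $q/\sqrt n$ of the best one there. We arrange that the best value is nearly a linear function of the unknown rewards plus a sum of Euclidean norms. This value can be estimated to accuracy about $1/\sqrt n$. Discarding blocks by value then gives regret about $q\sqrt K$ instead of $q^{3/2}\sqrt K$.

**Hiding a formula.** Each block also has policies that encode a Boolean formula. If the formula is unsatisfiable, they are redundant for every reward function. If it is satisfiable, they are slightly better than all others when the rewards encode a satisfying assignment. We store each bit of the assignment as a parity, so a lightly explored block does not reveal that it is special.

**Why must the agent decide the formula?** A near-optimal agent must explore heavily if the formula is satisfiable and lightly if it is not. Both requirements apply to one reward distribution that can be sampled without knowing a satisfying assignment. Counting exploratory episodes in a simulation therefore decides satisfiability.

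## 4 Problem Dependent Bounds

### 4.1 Bounds using the successor range

Take $G=H$ and leave $Q$ unconstrained in Theorem 1.

**Corollary 1 (Successor Range).** *For $\Phi\ge1$, the minimax dominant term over MDPs with $\Phi_{succ}\le\Phi$ is $\tilde\Theta\big(\sqrt{\min\{\Phi^2,S\Phi,H\}\,SAT}\big)$.*

When $S\le\sqrt H$ there are three regimes.

| Successor range | Dominant term |
|---|---|
| $1\le\Phi\le S$ | $\Phi\sqrt{SAT}$ |
| $S\le\Phi\le H/S$ | $S\sqrt{\Phi AT}$ |
| $\Phi\ge H/S$ | $\sqrt{HSAT}$ |

The middle rate improves on both neighbouring bounds. At $\Phi=\sqrt H$ the gain is a factor $H^{1/4}/\sqrt S$. When $S\ge\sqrt H$, a successor range of only $\sqrt H$ already permits the full worst-case regret.

### 4.2 Horizon dependence in the dominant term

In the setting of Jiang and Agarwal (2018) we have $G=1$. The bound $\Phi\sqrt{SAHK}$ grows with the horizon, while $\sqrt{SAK}$ ignores $\Phi$. Theorem 1 shows that the best dominant term valid for all horizons is
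$$\sqrt{\min\{1,S\Phi\}\,SAK}.$$
So on arbitrarily long episodes, a small successor range helps exactly when it is below order $1/S$.

### 4.3 The value of domain knowledge

The proof of Theorem 2 compares the agent only with two explicit efficient algorithms, which differ in one input bit. That bit is a function of the transition model, and the model is identified within the transient phase. An efficient agent still cannot do without being told the bit. Domain knowledge can thus be worth a polynomial factor in the dominant term even when the data determine it.

## 5 Related Literature

**Variance dependent bounds.** Zhou et al. (2023) prove upper and lower bounds in terms of total variance. Related results are due to Zhang et al. (2024), Li et al. (2026) and, for infinite horizons, Zamir et al. (2026). We know of no earlier lower bound that is tight in the successor range. Closest to Lemma 1 is the horizon-free bound on total clipped variance of Zhou et al. (2026). The testing step in Theorem 1(b) is that of Auer et al. (2002).

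**Computational hardness.** Boone and Maillard (2025) show that the constant in the logarithmic regret lower bound is hard to evaluate for general classes of communicating MDPs. Al-Marjani et al. (2023) ask whether instance-optimal PAC learning can be efficient. Those benchmarks depend on gaps, whereas ours is the gap-free $\sqrt K$ term. Theorem 2 also concerns attaining the benchmark, which need not require evaluating it. Learning is known to be hard with linear function approximation (Kane et al., 2022) and in robust bandits (Kosoy and Pathak, 2026). Our MDPs are tabular, with unrestricted terminal means.

**Tools.** Several ideas in the construction come from elsewhere.

- Optimal values can be easier to estimate than optimal policies (Kong et al., 2020). The preprint arXiv:2612.11476 compares the two costs in linear bandits and discusses screening by value.
- The contrast between smooth and nonsmooth norms, and the use of moment-matching priors, go back to Lepski et al. (1999).
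- Splitting a bit into parity shares is standard in cryptography (Ishai et al., 2003).
- Lemma 2 is a classical embedding of $\ell_2$ into $\ell_1$ (Figiel et al., 1977), proved as in Plan and Vershynin (2014).
- Lemma 6 trades regret on one instance against regret on another, in the manner of Lattimore (2015).

## 6 Future Work and Conclusion

For classes defined by the environmental norm, the successor range and the maximum return, EULER has the optimal dominant term, once the term $S\Phi G$ is included in its guarantee. For classes defined by the transition model, no efficient algorithm has it unless NP ⊆ BPP.

We do not know the best exponent in Theorem 2. Its benchmark fixes the dynamics exactly and places rewards only at the last step. The proof does not cover benchmarks in which transitions or intermediate rewards may also vary.

## Appendix A: The Minimax Dominant Term

### A.1 Upper Bound

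**Lemma 1 (Total Variance).** *If $\Phi_{succ}\le\Phi$ and $\mathcal G\le G$, then $\mathbb E^\pi\sum_t\sigma_t^2(s_t,a_t)\le4S\Phi G$ for every policy and initial state.*

*Proof.* Let $\psi(x)=x^2/2$ for $|x|\le\Phi$ and $\psi(x)=\Phi|x|-\Phi^2/2$ otherwise. This function is nonnegative, convex and $\Phi$-Lipschitz. Define
$$\Psi_t=\sum_y\psi\big(V_t^*(s_t)-V_t^*(y)\big),\qquad m_t=p(\cdot\mid s_t,a_t)^\top V^*_{t+1}.$$
For each state $y$, Jensen's inequality gives
$$\mathbb E\big[\psi(V^*_{t+1}(s_{t+1})-V^*_{t+1}(y))\mid s_t,a_t\big]\ge\psi\big(m_t-V^*_{t+1}(y)\big).$$
If $y$ is a successor of $(s_t,a_t)$, the argument of $\psi$ stays in $[-\Phi,\Phi]$. For such a $y$, the two sides differ by exactly $\sigma_t^2(s_t,a_t)/2$.

Nonnegative rewards give $V_t^*(s_t)\ge m_t$. Together with stationarity they also give $V_t^*\ge V^*_{t+1}$. Summing over $y$ and using the Lipschitz property,
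$$\mathbb E[\Psi_{t+1}\mid s_t,a_t]\ge\Psi_t+\tfrac12\sigma_t^2(s_t,a_t)-S\Phi\big(V_t^*(s_t)-m_t\big)-\Phi\sum_y\big(V_t^*(y)-V^*_{t+1}(y)\big).$$
Take expectations and sum over $t$. Each subtracted term telescopes to at most $S\Phi G$, and $\Psi_{H+1}=0\le\Psi_1$. ∎

*Proof of Theorem 1(a).* A nonnegative reward with range at most $\Phi$ has $\operatorname{Var}R\le\Phi\,\mathbb ER$. By Lemma 1, the total variance (2) is therefore at most $5S\Phi G$. It is also at most $HQ$ and at most $H\Phi^2$. Apply (1). ∎

### A.2 Lower Bound

*Proof of Theorem 1(b).*

**The ring.** Set
$$\tau=\max\Big\{1,\frac{\mathbb VH}{G^2}\Big\},\qquad \rho=\frac1{40}\sqrt{\frac{\mathbb V}{H\tau}},\qquad L=4\big\lfloor\min\{S/4,\sqrt\tau\}\big\rfloor,$$
$$\omega=\frac{2\pi}L,\qquad \alpha=\frac1{\tau(1-\cos\omega)},\qquad \phi=\rho\tau\omega.$$
Then $1\le\tau\le H$. Since $\omega\le\pi/2$, we have $4\omega^2/\pi^2\le1-\cos\omega\le\min\{1,\omega^2/2\}$. Hence
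$$\frac1H\le\alpha\le1,\qquad \frac{\mathbb V}{800H}\le\alpha\phi^2\le\frac{\mathbb V}{600H}.\tag{3}$$

The states are $(x,i)\in\mathbb Z_L\times[\lfloor S/L\rfloor]$, and their number is $S'\ge S/2$. Any remaining states are unreachable, absorbing and pay nothing. Initial states are uniform over the $S'$ states. The reward at $(x,i)$ is $\rho(1+\cos\omega x)$.

A *neutral* action stays in place with probability $1-\alpha$. It moves to each of the positions $x\pm1$ with probability $\alpha/2$, and on a move $i$ is redrawn uniformly.

Call a state a *decision state* if $\sin\omega x\ge1/2$. At least $S'/4$ states qualify. Each has one secret action, drawn uniformly and independently. It moves to $x-1$ with probability $\alpha(1+\epsilon)/2$ and to $x+1$ with probability $\alpha(1-\epsilon)/2$. All other actions are neutral. We take
$$\epsilon=\frac14\sqrt{\frac{S'A}{\alpha T}}\le\frac14\sqrt{\frac{SA}K}\le\frac1{20H}.$$

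**Optimal values.** The function $\cos\omega x$ is an eigenfunction of the neutral chain, with eigenvalue $1-1/\tau$. So the neutral value with $h$ steps remaining is
$$U_h(x)=\rho h+\rho\tau\big(1-(1-1/\tau)^h\big)\cos\omega x,$$
and $|U_h(x+1)-U_h(x)|\le\phi$. A secret action changes a Bellman backup of $U_h$ by at most $\alpha\epsilon\phi$. By induction,
$$|V^*_{H+1-h}-U_h|\le H\epsilon\phi\le\phi/20.\tag{4}$$

**Membership in the class.** Rewards are deterministic and at most $2\rho\le G/H$, so $\mathcal G\le G$. By (3) and (4), $\mathbb Q^*\le2\alpha\phi^2\le Q$ and $\Phi_{succ}\le3\phi$. There are two cases.

- If $\sqrt\tau\le S/4$, then $L\ge2\sqrt\tau$, so $\phi\le\frac\pi{40}\sqrt{\mathbb V/H}\le\Phi/3$.
- Otherwise $\tau=\mathbb VH/G^2$ and $L\ge S/2$, so $\phi\le\frac\pi{10}\mathbb V/(GS)\le\Phi/3$.

**Cost of a wrong action.** Let $t\le H/2$ and $h=H-t\ge\tau/2$. At a decision state,
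$$U_h(x-1)-U_h(x+1)\ge2\rho\tau(1-e^{-1/2})\sin(\omega x)\sin\omega\ge\phi/4.$$
By (4), every non-secret action there has optimality gap at least
$$\frac{\alpha\epsilon}2\Big(\frac\phi4-\frac\phi{10}\Big)\ge\frac{\alpha\epsilon\phi}{14}.$$

**Frequency of wrong actions.** Under neutral dynamics the state is uniform at every step. Given the earlier episodes, the secrets change the probability of any trajectory by a factor in $[(1-\epsilon)^H,(1+\epsilon)^H]\subset[1/2,2]$.

Fix a decision state $s$ and the secrets of all other states. Let $\mathbb P_a$ be the law of the interaction when the secret at $s$ is $a$, and $\mathbb P_0$ the law when $s$ has no secret. Let $n(s,a)$ count the plays of $a$ at $s$. The chain rule gives
$$\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\alpha\epsilon^2\sum_a\mathbb E_0n(s,a)\le\frac{2\alpha\epsilon^2T}{S'}=\frac A8.$$

Fix an episode and a step $t\le H/2$. Let $\chi(a)$ be the probability that the agent plays $a$ at step $t$, given the earlier episodes and $s_t=s$, if the current episode is run with neutral dynamics. This probability vector is a function of the earlier episodes only. The inequalities of Pinsker and Jensen give
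$$\frac1A\sum_a\mathbb E_a\chi(a)\le\frac1A+\frac14\le\frac34.$$
So, averaged over the secret, the agent is at $s$ and plays a wrong action with probability at least $1/(8S')$.

Expected regret is the expected sum of the optimality gaps of the actions played. Summing over decision states, episodes and steps $t\le H/2$, it is
$$\gtrsim T\alpha\epsilon\phi\asymp\sqrt{\alpha\phi^2SAT}\asymp\sqrt{\mathbb VSAK}.$$
Some choice of the secrets gives at least this average. ∎

## Appendix B: The Transition Model of a Formula

Let $\varphi$ be a 3-CNF formula in which each variable occurs at most four times. Satisfiability of such formulas is NP-complete (Tovey, 1984). We may assume that $\varphi$ is longer than any fixed constant and that the all-false assignment does not satisfy it.

Let $|\varphi|$ be the number of variable occurrences, and set
$$w=1400,\qquad u=w|\varphi|,\qquad q=u^{200},\qquad \gamma=\frac1{4u},$$
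$$b=q^4,\qquad m=q^2,\qquad d=mb=q^6,\qquad \eta=q^{-2},\qquad N=10^6q^8.$$
Note that $u^w=q^7$ and $u^3=q^{0.015}$.

### B.1 An Almost Euclidean Value Function

**Lemma 2 (Directions).** *With probability at least $0.98$, one can sample in polynomial time a list $\mathcal D$ of $N$ vectors in $[-1,1]^b$, with entries in $q^{-5}\mathbb Z$, such that $f(\theta)=\frac1N\sum_{v\in\mathcal D}|\langle v,\theta\rangle|$ satisfies*
$$(1-\eta)\|\theta\|\le uf(\theta)\le(1+\eta)\|\theta\|\quad\text{for all }\theta.\tag{5}$$
*In that case $f(\theta)-\|\theta\|/u$ is $(1/q)$-Lipschitz.*

*Proof.* Let $Z_1,\dots,Z_N$ be standard Gaussian vectors. Symmetrization and the contraction principle give
$$\mathbb E\sup_{\|\theta\|=1}\Big|\frac1N\sum_l|\langle Z_l,\theta\rangle|-\sqrt{2/\pi}\Big|\le4\sqrt{b/N}=0.004\eta.$$
So the supremum is at most $0.4\eta$ with probability at least $0.99$.

Round the entries of $\sqrt{\pi/2}\,Z_l/u$ to the grid. This changes $uf(\theta)$ by at most $uq^{-3}\|\theta\|\le0.1\eta\|\theta\|$, which gives (5). Some entry leaves $[-1,1]$ with probability at most $2Nbe^{-u^2/\pi}\le0.01$.

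Let $x=\nabla f(\theta)$ at a point of differentiability. By (5), $u\|x\|\le1+\eta$ and $u\langle x,\theta\rangle\ge(1-\eta)\|\theta\|$. Therefore
$$\big\|ux-\theta/\|\theta\|\big\|^2\le(1+\eta)^2-2(1-\eta)+1\le5\eta.$$
The gradient of $f-\|\cdot\|/u$ thus has norm at most $\sqrt{5\eta}/u\le1/q$ almost everywhere. ∎

From now on we assume that $\mathcal D$ has these properties.

### B.2 States and Transitions

Split $[b]$ into $b/u$ *copies* of $u$ coordinates each. In every copy, assign $w$ coordinates to each variable occurrence. A sign vector *reads* true at an occurrence if the product of these $w$ signs is $+1$, and false otherwise.

Within a copy, group the coordinates in two ways.

- A *variable cell* contains the coordinates of all occurrences of one variable. A sign pattern on it is *legal* if all these occurrences read the same value.
- A *clause cell* contains the coordinates of the occurrences in one clause. A sign pattern on it is *legal* if the values read satisfy the clause.

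Each kind of cell partitions $[b]$, and a cell has at most $4w$ coordinates.

The model $p_\varphi$ has terminal states $(j,g,i,\pm)$, with *block* $j\in[q]$, *group* $g\in[m]$ and coordinate $i\in[b]$. The root has two actions for each block $j$.

- **Round.** Move to the middle state $(j,g,v)$, with $g$ and $v\in\mathcal D$ uniform. There the agent chooses $a\in\{\pm1\}$. The next state is $(j,g,i,\pm)$ with probability $(2\pm av_i)/(4b)$.
- **Check.** Move to the middle state $(j,g,C)$ with probability $|C|/(2d)$, where $C$ ranges over the cells of both kinds. There the agent chooses a legal pattern $z$ on $C$. For $i\in C$, the next state is $(j,g,i,\pm)$ with probability $(2\pm\beta z_i)/(4|C|)$, where $\beta=(1+\gamma)/(uq^2)$.

After padding the action sets with duplicates, $A=2q$ and $S\asymp q^{11}$. All denominators are at most $S$, so $p_\varphi$ is regular.

Let $\bar\mu_j$ be the average of the $2d$ means in block $j$. Define $\theta_{jg}\in\mathbb R^b$ by $\theta_{jg,i}=\mu_{j,g,i,+}-\mu_{j,g,i,-}$. Let $U_j$ be the best value of a policy that enters block $j$.

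**Lemma 3 (Policy Values).** *A deterministic policy entering block $j$ determines vectors $x_1,\dots,x_m$ with $\|x_g\|\le1$. It reaches $(j,g,i,\pm)$ with probability $(2\pm x_{g,i})/(4d)\in[\frac1{4d},\frac3{4d}]$, and its value is*
$$V^\pi=\bar\mu_j+\frac1{4d}\sum_g\langle x_g,\theta_{jg}\rangle.\tag{6}$$
*The best Round policy has value*
$$\bar\mu_j+\frac1{4d}\sum_gf(\theta_{jg}).\tag{7}$$
*If $\varphi$ is unsatisfiable, then (7) equals $U_j$ for every $\mu$.*

*Proof.* For Round, $x_g=\frac1N\sum_va_{g,v}v$. The maximum of $\langle x_g,\theta\rangle$ over the actions is $f(\theta)$. By (5), $\|x_g\|\le(1+\eta)/u$.

For Check, $x_g=\beta(z+z')/2$, where $z\in\{\pm1\}^b$ is legal on all variable cells and $z'$ is legal on all clause cells. Thus $\|x_g\|\le(1+\gamma)/u$. The visit probabilities, (6) and (7) follow from the transition rules.

If $\varphi$ is unsatisfiable, then $z$ and $z'$ differ in every copy. Hence
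$$\|x_g\|\le\beta\sqrt{b(1-1/u)}\le(1+\gamma)(1-2\gamma)/u\le(1-\eta)/u.$$
By (5), $\langle x_g,\theta\rangle\le f(\theta)$ for all $\theta$. ∎

## Appendix C: Regret with One Bit of Domain Knowledge

Let $K\ge q^{13}$ and $\Lambda=\log(qK)$. We view the rewards of each terminal state as an i.i.d. sequence drawn in advance.

After $n$ episodes in block $j$, put $\ell=\lfloor n/(16d)\rfloor$. From the first $\ell$ rewards of each terminal state, form the empirical estimates $\hat\mu_j$ of $\bar\mu_j$ and $\hat\theta_{jg}$ of $\theta_{jg}$. From the next $\ell$ rewards, form a second estimate $\hat\theta'_{jg}$. Let $\hat V^\pi(n)$ be (6) evaluated at the first estimates, and let
$$\tilde U_j(n)=\hat\mu_j+\frac1{4d}\sum_g\Big(f(\hat\theta_{jg})-\frac{\|\hat\theta_{jg}\|}u+\frac1u\sqrt{\max\{0,\langle\hat\theta_{jg},\hat\theta'_{jg}\rangle\}}\Big).$$

**Lemma 4 (Two Rates of Estimation).** *There is an absolute constant $C_0$ with the following property. With probability at least $1-1/K$, for all blocks $j$ and all attained counts $n\ge n_0:=\lceil C_0d\Lambda\rceil$, the required samples are available and*
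$$|\hat V^\pi(n)-V^\pi|\le C_0q\sqrt{\Lambda/n}\quad\text{for all }\pi\text{ entering block }j.$$
*If $\varphi$ is unsatisfiable, then on the same event $|\tilde U_j(n)-U_j|\le C_0\sqrt{\Lambda/n}$.*

*Proof.* By Lemma 3, the visit count of a terminal state dominates $\mathrm{Bin}(n,1/(4d))$. It is below $2\ell$ with probability at most $e^{-n/(32d)}$.

Write $\theta=\theta_{jg}$, $\xi=\hat\theta-\theta$, $\xi'=\hat\theta'-\theta$ and $\delta=\sqrt{\Lambda/\ell}\asymp q^3\sqrt{\Lambda/n}$. Hoeffding's inequality and a union bound give, for all $j$, $g$ and $\ell\le K$,
$$|\hat\mu_j-\bar\mu_j|\lesssim\frac\delta{q^3},\qquad \|\xi\|\lesssim q^2\delta,\qquad |\langle\theta,\xi+\xi'\rangle|\lesssim\|\theta\|\delta,\qquad |\langle\xi,\xi'\rangle|\lesssim q^2\delta^2.$$
The second bound is obtained coordinatewise, and the last by conditioning on $\xi$. Since $m/d=q^{-4}$ and $\|x_g\|\le1$, the error of $\hat V^\pi$ is $\lesssim\delta/q^2$. This is the first claim.

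For the second, put $\nu=\|\theta\|$ and $\hat\nu=\sqrt{\max\{0,\langle\hat\theta,\hat\theta'\rangle\}}$. Then
$$|\hat\nu-\nu|(\hat\nu+\nu)\lesssim\nu\delta+q^2\delta^2.$$
As $\hat\nu+\nu\ge\max\{\nu,|\hat\nu-\nu|\}$, it follows that $|\hat\nu-\nu|\lesssim q\delta$. By Lemma 2, the values of $f-\|\cdot\|/u$ at $\hat\theta$ and $\theta$ differ by at most $\|\xi\|/q\lesssim q\delta$. So $\tilde U_j(n)$ is within $O(\delta/q^3)$ of (7), which equals $U_j$. ∎

**Algorithm 1 (Optimism over Blocks).** The input is $p_\varphi$, $K$ and a bit *freeze*. Set $n_1=\lceil K/q^2\rceil$, which exceeds $n_0$. In each episode:

1. Give block $j$, played $n_j$ times so far, the index
$$I_j=\begin{cases}\infty&\text{if }n_j<n_0,\\ \tilde U_j(n_1)+C_0\sqrt{\Lambda/n_1}&\text{if freeze is on and }n_j\ge n_1,\\ \max_{\pi\text{ entering }j}\hat V^\pi(n_j)+C_0q\sqrt{\Lambda/n_j}&\text{otherwise.}\end{cases}$$
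2. Enter the first block of largest index, and play a policy maximizing $\hat V^\pi(n_j)$ there. If $n_j<n_0$, play any policy entering that block.

If a required sample is missing, the algorithm acts arbitrarily.

**Proposition 2 (Upper Bounds).** *For $K\ge q^{13}$ we have $\mathfrak R_K(p_\varphi)\lesssim q^{3/2}\sqrt{\Lambda K}$. If $\varphi$ is unsatisfiable, then $\mathfrak R_K(p_\varphi)\lesssim q\sqrt{\Lambda K}$.*

*Proof.* Use Algorithm 1, with freeze off for the first bound and on for the second. The failure event of Lemma 4 contributes at most $1$. Episodes with $n_j<n_0$ contribute at most $qn_0\lesssim q\sqrt{\Lambda K}$. Outside the failure event, $I_j\ge U_j$ for all $j$. So an episode that plays $\pi$ in block $j$ has regret at most $I_j-V^\pi$.

With freeze off, this is at most $2C_0q\sqrt{\Lambda/n_j}$. Summing over the $q$ blocks and applying Cauchy–Schwarz gives $O(q\sqrt{\Lambda qK})$.

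With freeze on, episodes with $n_0\le n_j<n_1$ cost $O(q^2\sqrt{\Lambda n_1})=O(q\sqrt{\Lambda K})$ in total. Once a block with $n_j\ge n_1$ is selected, no index changes again, so that block is played until the end. Each such episode costs
$$(I_j-U_j)+(U_j-V^\pi)\lesssim\sqrt{\Lambda/n_1}+q\sqrt{\Lambda/n_j}.$$
These costs also sum to $O(q\sqrt{\Lambda K})$. ∎

## Appendix D: Regret without Domain Knowledge

### D.1 Rewards That Encode an Assignment

Fix an integer $\ell\ge q$ with $n:=d\ell/2\le K/2$. Set
$$\epsilon=\frac1{4u\sqrt\ell},\qquad B=\frac\epsilon{2uq^2},\qquad \Delta=\frac{\gamma B}4\asymp\frac{q^{0.985}}{\sqrt n}.\tag{8}$$

Block $j$ *encodes* a truth assignment if its means are $\mu_{j,g,i,\pm}=\frac12\pm\epsilon\zeta_{g,i}$. Here the signs $\zeta$ are uniformly random, subject to every occurrence in every copy and group reading the assigned value of its variable.

Under the *null prior*, all means in block 1 equal $\frac12+(1+\gamma/2)B$. The other blocks independently encode the all-false assignment. Let $X$ be the number of episodes played outside block 1. Write $\mathbb P_0$ and $\mathbb E_0$ for probability and expectation under this prior.

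**Lemma 5 (Parities Hide the Assignment).** *Consider the first $\ell$ rewards of all terminal states of a block. Their joint laws under any two encoded assignments are within total variation distance $1/q$.*

*Proof.* Let $P_\pm$ be the law of the $2\ell$ rewards belonging to one pair $(g,i)$ when $\zeta_{g,i}=\pm1$. Then $\mathrm{KL}(P_+\|P_-)\le32\ell\epsilon^2$. Write $P_\pm=\bar P\pm D$, where $D$ is a signed measure. Pinsker's inequality gives
$$\|D\|_1=\mathrm{TV}(P_+,P_-)\le4\epsilon\sqrt\ell=1/u.$$

Consider the $w$ signs of one occurrence. The product over any nonempty proper subset of them has mean zero. Expanding $\bigotimes_i(\bar P+\zeta_iD)$ shows that the corresponding rewards have law $\bar P^{\otimes w}\pm D^{\otimes w}$, according to the value read.

These two laws are at total variation distance $\|D\|_1^w\le q^{-7}$. The block consists of at most $d=q^6$ independent such tuples. ∎

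**Lemma 6 (Cost and Necessity of Exploration).** *For every algorithm on $p_\varphi$:*

*(a) Its expected regret under the null prior is at least $\Delta\,\mathbb E_0X$.*

*(b) If $\varphi$ is satisfiable and $\mathbb E_0X\le(q-1)n/4$, then its expected regret is at least $\Delta K/2$ for some $\mu$.*

*Proof.* In an encoding block, $\bar\mu_j=1/2$ and $\theta_{jg}=2\epsilon\zeta_g$. By (5) and (7), Round policies have value at most $\frac12+(1+\eta)B$. By (6), a Check policy has value
$$\frac12+(1+\gamma)B\cdot\frac1d\sum_g\Big\langle\frac{z_g+z'_g}2,\zeta_g\Big\rangle.\tag{9}$$

Suppose the block encodes the all-false assignment. Then $z'_g$ differs from $\zeta_g$ in every copy, because some clause is violated. So (9) is at most $\frac12+(1+\gamma)(1-1/u)B\le\frac12+B$. Since $\eta\le\gamma/4$, each episode outside block 1 costs at least $\Delta$ under the null prior. This proves (a).

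For (b), choose a block $j\ge2$ whose expected number of episodes under the null prior is at most $n/4$. Let $F$ be the event that block $j$ is played at most $n$ times and that none of its terminal states is visited more than $\ell$ times.

During the first $n$ episodes in block $j$, each visit count is dominated by $\mathrm{Bin}(n,3/(4d))$, whose mean is $3\ell/8$. The Markov and Chernoff inequalities give
$$\mathbb P_0(F)\ge\tfrac34-2de^{-\ell/8}\ge\tfrac58.$$

Now change the prior so that block $j$ encodes a satisfying assignment. The event $F$ is determined by the first $\ell$ rewards of each terminal state of block $j$, together with independent randomness whose law is unchanged. By Lemma 5, $F$ still has probability at least $1/2$.

The choice $z_g=z'_g=\zeta_g$ is now legal in block $j$, and by (9) it has value $\frac12+(1+\gamma)B$. Every episode outside block $j$ therefore costs at least $2\Delta$. On $F$ there are at least $K/2$ such episodes. The regret averaged over this prior is thus at least $\Delta K/2$. ∎

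### D.2 Proof of Theorem 2

Increasing $c$ only weakens the assumed guarantee, so take $c$ to be an integer. Set $K=q^{13c^2}$. Since $SA\le q^{13}$, the transient term is at most $\sqrt K$.

Take $\ell=K/q^{15/2}$. This is a perfect square, so all reward means are rational. By (8),
$$n=\frac K{2q^{3/2}},\qquad \Delta K\asymp q^{1.735}\sqrt K,\qquad \Delta qn\asymp q^{1.235}\sqrt K.$$
Also $S^{1/50}\asymp q^{0.22}$, and $\Lambda=O(\log q)$ for fixed $c$.

- If $\varphi$ is satisfiable, Proposition 2 bounds the algorithm's regret by $O(q^{1.72}\sqrt{\Lambda K})$ for every $\mu$. This is below $\Delta K/2$. Lemma 6(b) then forces $\mathbb E_0X>(q-1)n/4\ge qn/5$.
- If $\varphi$ is unsatisfiable, Proposition 2 bounds its regret by $O(q^{1.22}\sqrt{\Lambda K})$. Lemma 6(a) then gives $\mathbb E_0X\le qn/10$.

To decide $\varphi$, sample $\mathcal D$ and build $p_\varphi$. Simulate the algorithm on independent draws from the null prior, and accept if the average of $X$ exceeds $0.15\,qn$.

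Since $0\le X\le K$ and $qn=K/(2\sqrt q)$, Hoeffding's inequality shows that $O(q)$ simulations give error probability at most $0.1$. Lemma 2 fails with probability at most $0.02$. All of $S$, $A$ and $K$ are polynomial in $|\varphi|$, and sampling the null prior requires no satisfying assignment. Hence satisfiability is in BPP. ∎

### D.3 Proof of Theorem 3

Choose $K$ as above and take $\ell=K/q^7$, so that $n=K/(2q)$.

Suppose $\varphi$ is satisfiable. If an algorithm has $\mathbb E_0X>(q-1)n/4$, apply Lemma 6(a), and otherwise apply Lemma 6(b). In both cases its worst-case regret is $\gtrsim\Delta K\asymp q^{1.485}\sqrt K$. Therefore $C(p_\varphi)\gtrsim q^{1.485}$.

If $\varphi$ is unsatisfiable, Proposition 2 and $S^{1/25}\asymp q^{0.44}$ give $C(p_\varphi)\lesssim q^{1.44}\sqrt\Lambda$. Comparing $C(p_\varphi)$ with $q^{1.46}$ decides $\varphi$ whenever the sampling in Lemma 2 succeeds. ∎

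### D.4 Proof of Proposition 1

Play uniformly random actions for $O(S^5A^2\log(SAK))$ episodes, or until the episodes run out. By regularity, each reachable state-action pair in the first two steps is visited with probability at least $1/(SA^2)$ per episode. With probability at least $1-1/K$, all their transition probabilities are then estimated with error below $1/(2S^2)$.

Distinct fractions with denominator at most $S$ differ by at least $1/S^2$. Rounding therefore recovers the reachable part of $p$ exactly, and this part determines $\mathfrak R_K(p)$.

For the remaining episodes, run an algorithm whose worst-case regret over $K$ episodes is at most $\mathfrak R_K(p)+1$. Stopping it early cannot increase its regret, and the failure event contributes at most $1$. ∎
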